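# On the domains and optimal value functions that can occur under complete convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which convex bodies in $\mathbb R^r$ are projections of a set described by finitely many differentiable convex inequalities with a Slater point, where the space of additional variables may have infinite dimension. This happens if and only if there are finitely many closed sets of outer unit normals such that each extreme normal lies in one of them which contains no other normal at a common boundary point. Applied to epigraphs, the criterion characterizes the bounded, lower semi-continuous optimal value functions with compact domain of solvable, differentiable, completely convex problems with a Slater point.

The criterion is necessary for every decision space, in particular for $\mathbb R^n$. In general, our sufficiency proof uses a separable reflexive Banach space. Finitely many variables suffice if the non-extreme limits of extreme normals lie in finitely many normal cones, which covers all planar bodies and all semi-algebraic bodies in $\mathbb R^3$. If there are no such limits, the additional variables can be eliminated.

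**Keywords:** Complete convexity, Slater condition, optimal value function, extended formulation, extreme normal.

**AMS subject classifications:** 90C31, 90C25, 52A20.

## 1 Introduction

Let $X$ be a real vector space, let $I=\{1,\dots,p\}$, and let
$$P_{f,g}(t):\quad \min_{x\in X} f(t,x)\quad\text{s.t.}\quad g_i(t,x)\le 0,\ i\in I,$$
be a family of problems with parameter $t\in\mathbb R^r$. We write $M(t)$ for the feasible set and $f^*(t)$ for the optimal value. The set $\operatorname{dom}M=\{t\mid M(t)\neq\emptyset\}$ is the projection of $\operatorname{gph}M=\{(t,x)\mid x\in M(t)\}$ to $\mathbb R^r$. Two assumptions are in force throughout.

**Assumption 1.1** *The functions $f,g_i:\mathbb R^r\times X\to\mathbb R$ are convex in $(t,x)$, and at each point their directional derivatives are linear in the direction.*

**Assumption 1.2** *Some point $(t^*,x^*)$ satisfies $g_i(t^*,x^*)<0$ for all $i\in I$.*

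For $X=\mathbb R^n$, Assumption 1.1 says that the data are continuously differentiable and completely convex in the sense of Hogan [9]. In this setting Stein and Sudermann-Merx [13] give multiplier formulas for the directional derivatives of $f^*$ and for the tangent cones to its domain at boundary points. In particular, these cones are polyhedral. They close by asking whether a description by convex functions with a Slater point excludes a discontinuity which occurs for abstract convex graphs.

Behind this lies a more basic question: *which* convex sets and functions arise as $\operatorname{dom}M$ and $f^*$ at all? If $D=\operatorname{dom}M$ holds under Assumptions 1.1 and 1.2, we call $g_1,\dots,g_p$ a *smooth description of $D$ over $X$*. Without differentiability, or without the Slater point, every convex body would have a description with one constraint, built from its gauge or its squared distance function. With both, the class is smaller, but it is not confined to piecewise smooth objects.

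**Example 1.3** *For $r=2$ and $X=\mathbb R^2$ let $f(t,x)=x_2$ and*
$$g_1=\tfrac12(x_1-t_1)^2+t_2-x_2,\qquad g_2=\tfrac12(x_1+t_1)^2-t_2-x_2,\qquad g_3=\|t\|_2^2-1 .$$
*On the unit disc one finds*
$$f^*(t)=\begin{cases}\frac12\left(t_1^2+t_2^2/t_1^2\right), & |t_2|<t_1^2,\\ |t_2|, & \text{else.}\end{cases}$$
*In the open disc, $f^*$ is differentiable except at the origin. For $|\mu|\le1$ and small $t_1\ne0$, its gradient at $(t_1,\mu t_1^2)$ is $((1-\mu^2)t_1,\mu)$. Hence every point of $\partial f^*(0)=\{0\}\times[-1,1]$ is a limit of gradients.*

We answer the question for convex bodies $D$, that is, compact convex sets with interior points. An outer unit normal of $D$ is *extreme* if it spans an extreme ray of a normal cone. Two different outer unit normals are *adjacent* if they are normals at a common boundary point. A set of normals *isolates* $y$ if it contains $y$ and no normal adjacent to $y$.

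**Definition 1.4** *A convex body satisfies the* isolation condition *if there are finitely many closed sets of normals such that each extreme normal is isolated by one of them.*

Our main result, Theorem 3.7, states that $D$ has a smooth description over some vector space if and only if it satisfies the isolation condition. Thus the existence of a description depends only on the topology of the set of normals, on its extreme elements, and on adjacency. The space we construct is a separable reflexive Banach space. Theorem 3.8 replaces it by $\mathbb R^n$ under an additional hypothesis, which holds for all planar bodies and all semi-algebraic bodies in $\mathbb R^3$. We do not know whether $\mathbb R^n$ always suffices.

Section 2 proves necessity, gives examples which violate the condition, and answers the question from [13]. Section 3 constructs smooth descriptions and collects the main results. Open problems are listed in Section 4.

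## 2 Necessary conditions

### 2.1 Reduction to convex bodies

Let $v$ be a bounded, lower semi-continuous convex function whose domain is a convex body in $\mathbb R^r$. For a fixed $\bar\alpha>\sup v$, the truncated epigraph
$$D_v=\{(t,\alpha)\mid t\in\operatorname{dom}v,\ v(t)\le\alpha\le\bar\alpha\}$$
is a convex body. We say that $v$ is an *optimal value function over $X$* if $v=f^*$ for some family $P_{f,g}$ with $\operatorname{dom}M=\operatorname{dom}v$ which is solvable for each $t\in\operatorname{dom}M$.

**Lemma 2.1** *If $v$ is an optimal value function over $X$, then $D_v$ has a smooth description over $X$. If $D_v$ has a smooth description over $X$, then $v$ is an optimal value function over $\mathbb R\times X$.*

**Proof.** For the first assertion use the constraints $g_i\le0$, $f-\alpha\le0$ and $\alpha-\bar\alpha\le 0$. Moving an optimal point slightly towards $(t^*,x^*)$ gives a point with $g_i<0$ for all $i$ and $f<\bar\alpha$, and hence a Slater point. For the second assertion regard $\alpha$ as a decision variable and minimize it. •

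From now on $D\subseteq\mathbb R^r$ is a convex body, translated so that $0\in\operatorname{int}D$. We rescale its normals so that they form the boundary $\mathcal N$ of the polar body $D^\circ$. This homeomorphism does not affect Definition 1.4. For $y\in\mathcal N$ and $t\in\operatorname{bd}D$ we put
$$s_y=1-\langle y,\cdot\,\rangle,\qquad N(t)=\{y\in\mathcal N\mid s_y(t)=0\}.$$
The *slack function* $s_y$ is nonnegative on $D$, has a zero in $D$, and satisfies $s_y(0)=1$. Each $N(t)$ is a face of $D^\circ$, and the set $\mathcal E$ of extreme normals is the set of extreme points of $D^\circ$. Two different normals $y,y'$ are non-adjacent exactly if $\min_D(s_y+s_{y'})>0$.

### 2.2 Necessity of the isolation condition

**Proposition 2.2** *If $D$ has a smooth description with $p$ constraints over some vector space, then the isolation condition holds with $2^p-1$ closed sets.*

**Proof.** Consider the closed set
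$$\Gamma=\Big\{(y,\lambda)\in\mathcal N\times\mathbb R^p_+\ \Big|\ s_y(t)+\sum_{i\in I}\lambda_ig_i(t,x)\ge0\ \text{ for all }(t,x)\in\mathbb R^r\times X\Big\}.$$
Evaluation at $(t^*,x^*)$ shows that $\Gamma$ is compact. Each $y\in\mathcal N$ has a multiplier $\lambda$ with $(y,\lambda)\in\Gamma$. Indeed, the convex set of all $u\in\mathbb R^{1+p}$ with $s_y(t)<u_0$ and $g_i(t,x)<u_i$, $i\in I$, for some $(t,x)$ can be separated from the origin, and Assumption 1.2 makes the coefficient of $u_0$ positive. Moreover, $y\neq0$ implies $\lambda\ne0$.

For $\emptyset\ne J\subseteq I$ let $Y_J$ be the closed set of normals which have a multiplier with support contained in $J$. Take $y\in\mathcal E$, a multiplier $\lambda$ of $y$, and its support $J$. We show that $Y_J$ isolates $y$.

Let $y'$ have a multiplier $\lambda'$ supported in $J$, and let $y,y'\in N(t)$. Choose $z=(t,x)\in\operatorname{gph}M$. The nonnegative function $s_y+\sum\lambda_ig_i$ is nonpositive at $z$, so $z$ is a minimal point of it. This gives
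$$\lambda_ig_i(z)=0,\ i\in I,\qquad \sum_{i\in I}\lambda_iDg_i(z)=(y,0),\tag{1}$$
and the same relations hold for $(y',\lambda')$. For small $\varepsilon\in(0,1)$ we have $\lambda-\varepsilon\lambda'\ge0$. By (1) and the gradient inequality, each $(\tilde t,\tilde x)\in\operatorname{gph}M$ then satisfies
$$\langle y-\varepsilon y',\tilde t-t\rangle\le\sum_{i\in I}(\lambda_i-\varepsilon\lambda_i')\,g_i(\tilde t,\tilde x)\le0 .$$
Hence $y''=(y-\varepsilon y')/(1-\varepsilon)$ lies in $D^\circ$. Since $y=\varepsilon y'+(1-\varepsilon)y''$ is extreme, we obtain $y'=y$. •

One set cannot isolate two adjacent normals. The isolation condition therefore bounds the number of extreme points of each $N(t)$, which recovers the polyhedrality known from [9, 13]. The following examples show that it is a much stronger requirement.

**Example 2.3** *Restrict the semi-algebraic convex function*
$$v(t)=\max_{0\le\theta\le1}\ (t_1\theta+t_2\theta^2-\theta^3)$$
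*to any closed disc around the origin. There are never more than two maximal points $\theta$, so all subdifferentials of the unrestricted function are points or segments.*

*For $t=(-a^2,2a)$ with small $a>0$, the maximized expression is $-\theta(\theta-a)^2$, and $\partial v(t)$ has the endpoints $(0,0)$ and $(a,a^2)$. These yield adjacent extreme normals $y_0$ and $y_a$ of $D_v$, with $y_a\to y_0$ for $a\searrow0$. Under the isolation condition, one closed set would isolate $y_a$ along a sequence $a\searrow 0$. It would then contain $y_0$, a contradiction. Hence $v$ is not an optimal value function over any vector space.*

**Example 2.4** *The same conclusion holds for $v(t)=\max_{\theta\in\mathbb R}(t_1\theta+t_2\theta^2+t_3\theta^3-\theta^4)$ on any closed ball around the origin. Any two small numbers are simultaneous maximal points for a suitable small $t$. Thus $D_v$ has infinitely many pairwise adjacent extreme normals.*

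### 2.3 Continuity is not implied

The following example answers the question at the end of [13], even for a single $C^\infty$ constraint.

**Example 2.5** *Let $B$ be the closed unit disc, let $\bar t=(1,0)$, and let $C$ be the convex hull of $B\times\{0\}$ and $(\bar t,1)$, as in [13, Ex. 2.3]. By [2], every closed convex subset of $\mathbb R^3$ is the zero set of a nonnegative convex $C^\infty$ function. Choose such a function $h$ for $C$ and put*
$$g_1(t,x)=\|t\|_2^2-1+h(t,x).$$
*The origin is a Slater point, $\operatorname{gph}M$ is bounded, and $\operatorname{dom}M=B$. For $\|t\|_2=1$, the set $M(t)$ is the fiber of $C$ over $t$. It equals $[0,1]$ for $t=\bar t$ and $\{0\}$ otherwise. Hence $M$ is not inner semi-continuous at $\bar t$ relative to $B$, and for $f(t,x)=-x$ the function $f^*$ is discontinuous there.*

## 3 Sufficient conditions

We first arrange the extreme normals in finitely many layers. Layer by layer, we then write their slack functions as convex combinations of functions from finitely many compact families. Each family finally becomes one smooth constraint.

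### 3.1 Layers of extreme normals

**Lemma 3.1** *Under the isolation condition each $N(t)$ is a polytope, and $\mathcal E$ has a partition $E_1,\dots,E_q$ such that for each $j$*

*a) no point of $E_j$ is adjacent to a point of $\operatorname{cl}E_j$,*

*b) $(\operatorname{cl}E_j)\setminus E_j\subseteq\operatorname{conv}(E_1\cup\dots\cup E_{j-1})$.*

**Proof.** Let $Y_1,\dots,Y_m$ be the sets from Definition 1.4. As noted above, $N(t)$ is a polytope, and its number $\nu(t)$ of vertices satisfies $1\le\nu(t)\le m$. For $t\in\operatorname{bd}D$ put
$$A(t)=\{l\mid Y_l\cap N(t)\ne\emptyset\},\qquad \operatorname{rk}t=m\,|A(t)|-\nu(t).$$

*Claim.* Let $t^k\to t$ with constant rank $\operatorname{rk}t^k=\rho$, and let vertices $y^k$ of $N(t^k)$ converge to $y$. Then either $\operatorname{rk}t>\rho$, or $\operatorname{rk}t=\rho$ and $y$ is a vertex of $N(t)$.

To prove this, pass to a subsequence along which $A(t^k)=A$ and $\nu(t^k)=\nu$ are constant and the $\nu$ vertices converge. Their limits $w^1,\dots,w^\nu$ lie in $N(t)$ and include $y$. Since the sets $Y_l$ are closed, we have $A\subseteq A(t)$. If the inclusion is strict, then $\operatorname{rk}t\ge m|A|>\rho$.

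Now let $A=A(t)$, and let $w$ be a vertex of $N(t)$, isolated by $Y_l$. Then $l\in A$, so there are points in $Y_l\cap N(t^k)$. Their cluster points lie both in $Y_l\cap N(t)=\{w\}$ and in $\operatorname{conv}\{w^1,\dots,w^\nu\}$. Being a vertex, $w$ is one of $w^1,\dots,w^\nu$. Consequently either $\nu(t)<\nu$, or $w^1,\dots,w^\nu$ are exactly the $\nu$ vertices of $N(t)$. This proves the claim.

For $y\in\mathcal E$ let $\operatorname{rk}y$ be the largest rank of a point $t$ with $y\in N(t)$, and let $S(y)=\{l\mid y\in Y_l\}$. Partition $\mathcal E$ by the value of $(\operatorname{rk}y,S(y))$. List the parts by decreasing rank and, for equal rank, by decreasing $|S|$.

The closure of the part with value $(\rho,S)$ lies in $\bigcap_{l\in S}Y_l$, and each point of the part is isolated by some $Y_l$ with $l\in S$. This gives a).

For b), let points $y^k$ of this part converge to $y$. Choose $t^k$ of rank $\rho$ with $y^k\in N(t^k)$, where we may assume $t^k\to t$. If $\operatorname{rk}t>\rho$, then $y$ is a convex combination of the vertices of $N(t)$, all of which lie in earlier parts. Otherwise $y$ is extreme, with $\operatorname{rk}y\ge\rho$ and $S(y)\supseteq S$. It then lies in the same part or in an earlier one. •

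### 3.2 Systems of generators

We work in the space of bounded real functions on $D$ with the supremum norm.

**Definition 3.2** *A* generator *is a bounded function $e\ge0$ on $D$ with $e(0)=1$. Two generators $e,e'$ are* disjoint *if $\inf_D(e+e')>0$. A* class *is a non-empty compact set of generators, any two different ones being disjoint. A* system *is a finite list $G_1,\dots,G_p$ of classes. It* covers *the normal $y$ if*
$$s_y=\sum_{i=1}^p\lambda_ie_i\quad\text{with}\quad e_i\in G_i,\quad\lambda_i\ge0,\quad\sum_{i=1}^p\lambda_i=1.\tag{2}$$
*A system is* finite *if its classes are finite, and* finite-dimensional *if its generators span a finite-dimensional space.*

**Lemma 3.3** *The set of normals covered by a system is compact and contains every normal in its convex hull.*

**Proof.** Compactness is clear. If the normal $y$ is a convex combination of covered normals, then $s_y$ is a convex combination of generators with positive weights. All of them vanish at a zero of $s_y$. Those taken from the same class therefore coincide, which gives (2). •

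A generator in (2) may vanish on a much larger set than $s_y$ does. This would obstruct the extension to further normals, and the next lemma removes the obstruction.

**Lemma 3.4** *Let the non-empty compact set $B\subseteq\mathcal N$ be covered by a system. Then $B$ is also covered by a system in which each generator $e$ satisfies $e\ge c\,s_b$ for some $b\in B$ and $c>0$. If the first system is finite, so is the second.*

**Proof.** Let $G_1,\dots,G_p$ cover $B$, and let $R\ge1$ bound the diameter of their union. For $\mathbf e=(e_1,\dots,e_p)\in G_1\times\dots\times G_p$ and $\emptyset\ne J\subseteq I$ put
$$\rho_J(\mathbf e)=\operatorname{dist}\big(\{s_b\mid b\in B\},\ \operatorname{conv}\{e_i\mid i\in J\}\big).$$
This function is continuous in $\mathbf e$, depends only on the $e_i$ with $i\in J$, and is nonincreasing in $J$. The set $T=\{\mathbf e\mid\rho_I(\mathbf e)=0\}$ is non-empty and compact.

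For a permutation $\pi$ of $I$ let $J_k=\{\pi(1),\dots,\pi(k)\}$. Define weights $\mu^\pi(\mathbf e)\in\mathbb R^p_+$ and a generator $u^\pi(\mathbf e)$ by
$$\mu^\pi_{\pi(1)}=1,\qquad \mu^\pi_{\pi(k+1)}=\frac{\rho_{J_k}(\mathbf e)}{pR}\quad(1\le k<p),\qquad u^\pi(\mathbf e)=\frac{\sum_i\mu_i^\pi e_i}{\sum_i\mu_i^\pi}.$$
We show that the $p!$ compact sets $u^\pi(T)$ form the desired system.

For $\mathbf e\in T$ let $k(\mathbf e)$ be the least $k$ with $\rho_{J_k}(\mathbf e)=0$. The support of $\mu^\pi(\mathbf e)$ is $J_{k(\mathbf e)}$. Some $s_b$ is a convex combination of the $e_i$ with $i$ in this set, and hence $u^\pi(\mathbf e)\ge c\,s_b$ for some $c>0$.

Suppose that $u^\pi(\mathbf e)$ and $u^\pi(\mathbf e')$ are not disjoint, where $k(\mathbf e)\le k(\mathbf e')$. For $i\in J_{k(\mathbf e)}$ the generators $e_i,e_i'$ are then not disjoint either, so they are equal. It follows that $\rho_{J_k}(\mathbf e)=\rho_{J_k}(\mathbf e')$ for all $k\le k(\mathbf e)$. This gives $k(\mathbf e')=k(\mathbf e)$ and $u^\pi(\mathbf e)=u^\pi(\mathbf e')$. Thus $u^\pi(T)$ is a class.

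It remains to cover a given $b\in B$. Write $s_b=\sum\lambda_ie_i$ as in (2), so that $\mathbf e\in T$. Moving all weights outside $J$ to one index in $J$ shows
$$\rho_J(\mathbf e)\le R\sum_{i\notin J}\lambda_i.\tag{3}$$
We claim that $\lambda$ lies in the convex cone generated by the vectors $\mu^\pi(\mathbf e)$. By the Farkas lemma it suffices to prove $\langle a,\lambda\rangle\ge0$ whenever $\langle a,\mu^\pi(\mathbf e)\rangle\ge0$ for all $\pi$. This is trivial for $a\ge0$, so let $\min_ia_i=-1$. Choose $\pi$ with $a_{\pi(1)}\le\dots\le a_{\pi(p)}$, and let $a^\pm$ denote the positive and negative parts of $a$. By (3),
$$\langle a^-,\lambda\rangle\le1\le\sum_{k<p}\frac{\rho_{J_k}(\mathbf e)}{pR}\,a^+_{\pi(k+1)}\le\frac1p\sum_{k<p}\ \sum_{i\notin J_k}\lambda_ia_i^+\le\langle a^+,\lambda\rangle .$$
Hence $s_b$ is a nonnegative combination of the $u^\pi(\mathbf e)$. Evaluation at $0$ shows that the weights sum to one. •

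### 3.3 Extension of systems

**Proposition 3.5** *Let $B\subseteq Y\subseteq\mathcal N$ be compact sets such that no point of $Y\setminus B$ is adjacent to a point of $Y$.*

*a) If $B$ is covered by a system, so is $Y$.*

*b) If $B$ is covered by a finite system, then $Y$ is covered by a finite-dimensional system.*

**Proof.** For $B=\emptyset$ the single class $\{s_y\mid y\in Y\}$ suffices, unless $Y$ is empty as well. Otherwise let $G_1,\dots,G_p$ be a system for $B$ from Lemma 3.4, and let $R\ge1$ bound the diameter of their union. By the hypothesis on adjacency,
$$\text{each generator of this system is disjoint from each }s_y,\ y\in Y\setminus B.\tag{4}$$

*Step 1: approximate representations.* Take a Whitney decomposition of $\mathbb R^r\setminus B$ ([12, Ch. VI.1]). It consists of closed cubes $Q$ with disjoint interiors and $\operatorname{diam}Q\le\operatorname{dist}(Q,B)\le4\operatorname{diam}Q$, each of which meets at most $12^r$ others. Color the cubes with finitely many colors so that cubes of the same color are disjoint. We keep only the cubes which meet $Y$. Only finitely many of them exceed any given positive diameter, and limits in $Q$ refer to an enumeration of them.

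For each $Q$ choose a nearest point $b\in B$ and a representation $s_b=\sum\lambda_ie_i$. With $d=5\operatorname{diam}Q\cdot\max_{t\in D}\|t\|_2$ we have $\|s_y-s_b\|\le d$ for $y\in Y\cap Q$.

If $d$ is small, one of the $p+1$ intervals $[d^{2^{-k}},d^{2^{-k-1}})$, $0\le k\le p$, contains no $\lambda_i$. Write it as $[a^2,a)$, delete the weights below $a^2$, and renormalize the others. This changes $s_b$ by at most $pRa^2$ and leaves weights of size at least $a$. Note that $d\le a^2$ and $a\le d^{2^{-p-1}}$. For the finitely many remaining cubes delete only the zero weights.

For each $Q$ we thus obtain an index set $J_Q$, generators $e_i^Q\in G_i$ and positive weights $\lambda_i^Q$, $i\in J_Q$, with sum one. Their combination $\bar e^Q=\sum_{i\in J_Q}\lambda^Q_ie_i^Q$ satisfies
$$\|s_y-\bar e^Q\|\le\delta_Q\min_{i\in J_Q}\lambda_i^Q\quad(y\in Y\cap Q),\qquad\text{where }0<\delta_Q\to0.\tag{5}$$

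*Step 2: reduction to exact representations.* Suppose we can find bounded functions $w_i^Q(y)$ on $D$, for $i\in J_Q$, which depend continuously on $y\in Y\cap Q$, take the value $1$ at $0$, and satisfy
$$\sum_{i\in J_Q}\lambda_i^Qw_i^Q(y)=s_y,\qquad w_i^Q(y)\ge c_Q\,s_y,\qquad \max_{i,y}\|w_i^Q(y)-e_i^Q\|\to0\tag{6}$$
with constants $c_Q>0$. For each $i\in I$ and each color, consider the union of $G_i$ with all $w_i^Q(y)$ for which $Q$ has this color.

This union is compact, since a sequence of its new elements either has infinitely many terms from one cube or approaches $G_i$. Two different new elements belong to different points $y\in Y\setminus B$. These are not adjacent, so the two elements are disjoint by the inequality in (6). By the same inequality and (4), each new element is disjoint from all elements of $G_i$. The finitely many unions are therefore classes, and they cover $B$ as well as $Y\setminus B$.

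*Step 3: proof of a).* We drop the superscript $Q$. With $\varepsilon=\delta_Q\min_i\lambda_i$ put
$$w_i(y)=s_y\,\frac{e_i+\varepsilon}{\bar e+\varepsilon}.$$
The first two properties in (6) are evident. The quotient is at most $1/\lambda_i$, so (5) gives
$$\|w_i(y)-e_i-\varepsilon\|\le\|s_y-\bar e-\varepsilon\|/\lambda_i\le2\delta_Q .$$
This proves the third property.

*Step 4: proof of b).* Now only finitely many tuples $(e_i^Q)_{i\in J_Q}$ occur, and we may treat the cubes belonging to one tuple separately. Put $\sigma=\max_ie_i$ for this tuple. By (4) and compactness, there are numbers $\eta_Q>0$ with $\sigma+s_y\ge\eta_Q$ on $D$ for all $y\in Y\cap Q$.

Let $a_0=a_1=\|\sigma\|$, and abbreviate $\tau_k=a_k^{3/2}/(2\sqrt{a_0})$. Choose $a_{k+2}\in(0,a_{k+1}/2]$ recursively, so small that
$$8\sqrt{a_0a_{k+2}}\le\eta_Q\quad\text{for the finitely many }Q\text{ with }\delta_Q>\tau_{k+1}.\tag{7}$$
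For $j\in\{0,1\}$ define $h_j(t)=a_l^{-1/2}$ if $a_{l+2}<\sigma(t)\le a_l$ with $l\equiv j \pmod 2$, and $h_j(t)=0$ if $\sigma(t)=0$. Then $h_j\sigma\le\sqrt{a_0}$.

Given $Q$, let $k\ge0$ be the least index with $\delta_Q>\tau_{k+1}$, let $j\equiv k\pmod2$, and put
$$\chi=\sqrt{a_k}\,h_j,\qquad w_i(y)=s_y+(1-\chi)(e_i-\bar e).$$
All these functions lie in the span of the affine functions and of the finitely many bounded functions $e_i,h_0e_i,h_1e_i$. The first property in (6) is clear. As $|e_i-\bar e|\le\sigma$, we have $\|w_i(y)-e_i\|\le\delta_Q+\sqrt{a_0a_k}$, which tends to zero. We verify the inequality in (6) at a point $t$ in three cases.

* If $a_{k+2}<\sigma(t)\le a_k$, then $\chi=1$ and $w_i=s_y$ at $t$.
* If $\sigma(t)>a_k$, then $k\ge2$ and $\sqrt{a_k/a_0}\le\chi\le1$, so that $\chi\sigma\ge2\tau_k\ge2\delta_Q$. From $\bar e\ge\sigma\min_i\lambda_i$ and (5) we get $|s_y-\bar e|\le\chi\bar e/2$. Hence $w_i\ge s_y-(1-\chi)\bar e\ge\chi\bar e/2\ge\chi s_y/3$.
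* If $\sigma(t)\le a_{k+2}$, then (7) gives $(1+\chi)\sigma\le2\sqrt{a_0a_{k+2}}\le\eta_Q/4$. Hence $s_y\ge3\eta_Q/4$ and $w_i\ge s_y-\eta_Q/4\ge s_y/2$.

Thus (6) holds with $c_Q=\frac13\sqrt{a_k/a_0}$. •

### 3.4 Functional descriptions from systems

**Proposition 3.6** *Let a system with $p$ classes cover $\mathcal E$. Then $D$ has a smooth description with $p$ continuously Fréchet differentiable constraints over a separable reflexive Banach space $X$. With one more constraint, $\operatorname{gph}M$ can be made bounded. If the system is finite-dimensional, so is $X$. If all generators are affine, then $X=\{0\}$.*

**Proof.** By Lemma 3.3 and Minkowski's theorem, the system $G_1,\dots,G_p$ covers $\mathcal N$.

*Step 1: the space.* Let $G=\bigcup_iG_i$, and for $t\in D$ define $z_t\in C(G)$ by $z_t(e)=e(t)-1$. These functions are uniformly bounded and $1$-Lipschitz, so the closed convex hull $W$ of all $\pm z_t$ is compact. By [5, Lemma 1], for a weakly compact, convex and symmetric subset $W$ of a Banach space with unit ball $U$, there is a continuously embedded reflexive Banach space whose unit ball contains $W$ and lies in $2^kW+2^{-k}U$ for each $k\ge1$. Let $Z$ be the closed linear span of the $z_t$ in this space.

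The unit ball of $Z$ is totally bounded in $C(G)$, hence equicontinuous. The affine function $\hat e(z)=1+z(e)$ therefore depends continuously on $e\in G$ in the norm of $\mathbb R\times Z^*$. The linear parts of these functions form a compact set which separates the points of $Z$. By reflexivity, $Z^*$ and $Z$ are separable.

A representation (2) yields $\langle y,t\rangle=-\sum_i\lambda_iz_t(e_i)$. Applying this to $r$ linearly independent normals, we obtain a continuous linear surjection $P:Z\to\mathbb R^r$ with $Pz_t=t$. By linearity and continuity, each representation (2) then extends to
$$s_y(Pz)=\sum_i\lambda_i\hat e_i(z),\qquad z\in Z.\tag{8}$$
We put $X=\ker P$ and identify $Z$ with $\mathbb R^r\times X$ so that $P$ is the first projection. If the functions $e-1$, $e\in G$, span a space of finite dimension, then $Z$ has the same dimension, namely the rank of the kernel $(t,e)\mapsto e(t)-1$. For affine generators this dimension is $r$.

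*Step 2: a strictly concave minorant.* Fix $i$, and let $C_i$ be the closed convex hull of $\{\hat e\mid e\in G_i\}$. This compact set consists of the barycenters $\varphi=\int\hat e\,d\nu(e)$ of the probability measures $\nu$ on $G_i$. The function
$$\omega(\varphi)=\inf_{t\in D}\varphi(z_t)$$
is continuous and concave on $C_i$, and $0\le\omega\le1$ because $z_0=0$.

We claim that each zero $\varphi$ of $\omega$ is an extreme point of $C_i$. Choose $t^k$ with $\varphi(z_{t^k})\to0$. Along a subsequence, the functions $e\mapsto e(t^k)$ converge uniformly on $G_i$. Their limit is nonnegative and, by disjointness, has at most one zero. Its integral vanishes for every measure representing $\varphi$. Hence the only such measure is the Dirac measure at this zero, which proves the claim.

Let $(\ell_k)_{k\ge1}$ be dense in the set of nonnegative continuous affine functions on $C_i$, and put
$$\psi_i=\sum_{k\ge1}2^{-k-1}\min\{\omega,\ell_k\}.$$
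This function is continuous and concave, with $0\le\psi_i\le\omega/2$. Suppose that it is affine on a nondegenerate segment. Then so is each summand and, by density, so is $\min\{\omega,\ell\}$ for each nonnegative continuous affine $\ell$. In particular $\omega$ is affine on the segment, and by the claim it is positive at the midpoint. A small perturbation of a constant gives a positive affine $\ell$ which agrees with $\omega$ at the midpoint but has a different slope along the segment. Then $\min\{\omega,\ell\}$ has a kink, a contradiction. Thus $\psi_i$ is strictly concave.

*Step 3: the constraints.* Define the convex functions
$$g_i(z)=\max_{\varphi\in C_i}\big(\psi_i(\varphi)-\varphi(z)\big),\qquad i\in I.$$
The maximal point is unique and, by compactness, depends continuously on $z$. Its negative linear part is a norm continuous selection of the subdifferential. Hence $g_i$ is continuously Fréchet differentiable.

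From $\psi_i\le\omega/2$ we get $g_i(0)\le-1/2$ and $g_i(z_t)\le0$. So there is a Slater point, and $D\subseteq\operatorname{dom}M$. Conversely, $\psi_i\ge0$ gives $g_i\ge-\hat e$ for $e\in G_i$. By (8), each feasible $z$ therefore satisfies $s_y(Pz)\ge0$ for all $y\in\mathcal N$, that is, $Pz\in D$.

Finally, a Banach space with separable dual has an equivalent Fréchet differentiable norm ([6, Ch. II.3]). A sufficiently large upper bound on the square of this norm keeps all $z_t$ feasible and makes the graph bounded. •

### 3.5 Characterization of domains and optimal value functions

We can now combine these results.

**Theorem 3.7** *For a convex body $D\subseteq\mathbb R^r$ the following are equivalent.*

*a) $D$ has a smooth description over some real vector space.*

*b) $D$ satisfies the isolation condition.*

*c) $D$ has a smooth description over a separable reflexive Banach space, with continuously Fréchet differentiable constraints and bounded $\operatorname{gph}M$.*

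**Proof.** Clearly c) implies a), and a) implies b) by Proposition 2.2. Assume b) and take the layers from Lemma 3.1.

Starting with the empty system, suppose that a system covers $E_1\cup\dots\cup E_{j-1}$. Let $Y=\operatorname{cl}E_j$, and let $B$ be the set of points of $Y$ which this system covers. By Lemma 3.3 and Lemma 3.1b), $B$ is compact and $Y\setminus B\subseteq E_j$. In view of Lemma 3.1a), Proposition 3.5a) provides a system covering $Y$, which we append to the given one. After $q$ steps $\mathcal E$ is covered, and Proposition 3.6 yields c). •

**Theorem 3.8** *Suppose that $(\operatorname{cl}\mathcal E)\setminus\mathcal E$ is contained in finitely many sets $N(t)$. Then the conditions of Theorem 3.7 are also equivalent to the existence of a smooth description over some $\mathbb R^n$ with bounded $\operatorname{gph}M$. If $\mathcal E$ is closed, one may take $n=0$.*

*The hypothesis holds for each semi-algebraic convex body in $\mathbb R^3$, and $\mathcal E$ is closed for each convex body in $\mathbb R^2$.*

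**Proof.** Assume the isolation condition. Let $F$ be the union of the finitely many polytopes $N(t)$, with $F=\emptyset$ if $\mathcal E$ is closed. The slack functions of their vertices, each forming its own class, give a finite system covering $F$.

Call a compact set of normals *admissible* if any two adjacent points of it both lie in $F$. We show that finitely many admissible sets cover $\mathcal E$. Since $F$ is admissible, we may assume inductively that admissible sets $Y_1,\dots,Y_k$ cover $F\cup E_1\cup\dots\cup E_{j-1}$. Put
$$Y=\operatorname{cl}E_j,\qquad B=Y\cap(Y_1\cup\dots\cup Y_k).$$
A point of $Y\setminus B$ lies outside $F$, so it is extreme. It belongs to no earlier layer, so it lies in $E_j$ by Lemma 3.1b). By Lemma 3.1a), any two adjacent points of $Y$ thus lie in $B$.

If $B=\emptyset$, then $Y$ is admissible. Otherwise $Y$ is the union of the compact sets
$$Y_l'=\{y\in Y\mid\operatorname{dist}(y,Y\cap Y_l)=\operatorname{dist}(y,B)\},\qquad Y\cap Y_l\ne\emptyset.$$
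Two adjacent points of $Y_l'$ lie in $B$, hence in $Y_l$, hence in $F$. This completes the induction.

By Proposition 3.5b) with $B=Y\cap F$, each admissible set $Y$ is covered by a finite-dimensional system. For $F=\emptyset$ this is the single class $\{s_y\mid y\in Y\}$ of affine functions. Proposition 3.6 now gives the asserted descriptions.

The extreme points of a planar convex body form a closed set. Finally, let $D\subseteq\mathbb R^3$ be semi-algebraic. The relative interior of a two-dimensional face of $D^\circ$ is open in $\mathcal N$. Each point of $(\operatorname{cl}\mathcal E)\setminus\mathcal E$ therefore lies in the relative interior of a one-dimensional face. The faces occurring in this way form a semi-algebraic family. If it were infinite, it would contain a continuous path of different faces $[a(u),b(u)]$, $0<u<1$ (cf. [4, Ch. 2]). The map $(u,\theta)\mapsto(1-\theta)a(u)+\theta b(u)$ would be continuous and injective on $(0,1)^2$. By invariance of domain its image would be open in $\mathcal N$. This image misses $\mathcal E$, so it would also miss $\operatorname{cl}\mathcal E$, a contradiction. •

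Together with Lemma 2.1, the two theorems give the characterization of optimal value functions.

**Theorem 3.9** *A bounded, lower semi-continuous convex function $v$ on a convex body in $\mathbb R^r$ is an optimal value function over some vector space if and only if $D_v$ satisfies the isolation condition. The space can then be chosen as a separable reflexive Banach space. It can be chosen as some $\mathbb R^n$ if $r=2$ and $v$ is semi-algebraic, and as $\mathbb R$ if $r=1$.*

Without decision variables, even the number of constraints can be determined exactly.

**Corollary 3.10** *A convex body has a smooth description over $\{0\}$ with at most $p$ constraints if and only if $\mathcal E$ is covered by $p$ closed sets of normals, none of which contains adjacent points.*

**Proof.** Sufficiency follows from Proposition 3.6. For necessity use the sets $Y_{\{i\}}$ from the proof of Proposition 2.2. By (1), a point of $Y_{\{i\}}\cap N(t)$ is a positive multiple of $\nabla g_i(t)$, so there is at most one. Also by (1), an extreme normal in $N(t)$ is a positive combination of active gradients. These are nonzero outer normals at $t$, so it is a multiple of one of them. By the gradient inequality it lies in the corresponding set $Y_{\{i\}}$. •

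**Example 3.11** *For $v=f^*$ from Example 1.3, the closure of the set of extreme normals of $D_v$ contains a whole segment of one set $N(t)$. By Corollary 3.10, $D_v$ has no smooth description over $\{0\}$, although it has one over $\mathbb R^2$. Hence the elimination of all decision variables, which is always possible for planar bodies, can fail in $\mathbb R^3$.*

**Example 3.12** *For a polytope, the least $p$ in Corollary 3.10 is the chromatic number of the graph that joins intersecting facets. The polar of a cyclic polytope in $\mathbb R^4$ with $m$ vertices is simple, but any two of its $m$ facets meet. By Proposition 2.2 it needs at least $\log_2(m+1)$ constraints over every decision space, although each of its normal cones has at most four extreme rays.*

**Remark 3.13** *The closest earlier results fall into three groups.*

*First, [9, 13] derive first order properties of $f^*$ and its domain at individual points, and Kiselman [10] studies the regularity of projections of a single smooth convex body. Theorems 3.7 to 3.9 add a global necessary condition for finitely many constraints, together with its converse.*

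*Second, the use of nonnegative factorizations of slack functions goes back to Yannakakis [14] and to Gouveia, Parrilo and Thomas [8]. They characterize lifts to a given cone by the existence of a factorization. Here the factorization is constructed from a topological condition. Pairwise adjacency as an obstruction to lifts, as in Examples 2.4 and 3.12, is known from the work of Fawzi [7], Averkov [1] and Saunderson [11] on products of cones. Example 2.3 rests on a different obstruction, which comes from the closedness of the sets in Definition 1.4.*

*Third, Section 3.3 follows the pattern of Whitney's extension method. For $X=\{0\}$, the smoothing in Proposition 3.6 is closely related to the $C^1$ convex extension theorem of Azagra and Mudarra [3].*

## 4 Final remarks

The main question left open is whether the isolation condition always yields a description over some $\mathbb R^n$. Infinite dimension enters at one place only, namely through the quotients in Step 3 of the proof of Proposition 3.5. Step 4 avoids them when $B$ is covered by a finite system, but we could not extend it to finite-dimensional systems. A negative answer would require an obstruction which depends on the number of variables, since Theorem 3.7 shows that finiteness of the number of constraints imposes nothing beyond the isolation condition.

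Our construction is wasteful in the number of constraints, as each use of Lemma 3.4 replaces $p$ by $p!$. It would be interesting to narrow the gap to the logarithmic lower bound from Proposition 2.2.

Finally, the constraints we construct are only once continuously differentiable. Lipschitz continuous gradients impose curvature bounds on $D$, so a characterization for smoother data will have to be quantitative.
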